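# The exact minimax constant for sparse volatility matrix estimation from noisy high-dimensional Itô processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rate for estimating a large sparse integrated volatility matrix from noisy data is known. This paper determines the minimax risk including its constant, under a mild bound on cross-sectional dependence. The result holds for the matrix $\ell_1$ and $\ell_\infty$ norms, and for every matrix $\ell_d$ norm, including the spectral norm, when the effective sparsity is subpolynomial in the dimension. When the dimension is polynomial in the sample size, constant volatility is not least favorable: volatility that reacts to the past of the process raises the risk by an explicit factor, which can be nearly three. The upper bound is attained by a thresholding rule that uses the time path of a realized kernel. The lower bound uses a volatility process that creates many small covariances and later cancels all but those hidden by sampling error.

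## 1. Introduction

High-frequency prices are commonly described as an Itô process observed with measurement errors, and risk management calls for the integrated volatility matrix $\Gamma$ of that process. When the number $p$ of assets is large relative to the number $n$ of observations, some structure is needed, and sparsity is the standard choice.

Wang and Zou (2010) introduced threshold estimators for this problem. Tao, Wang and Zhou (2013), hereafter TWZ, considered matrices with $\sum_j|\Gamma_{ij}|^q$ of order $\pi_n$ in each row. They showed that the minimax squared error is of order $\pi_n^2(\log p/\sqrt n)^{1-q}$, with unspecified constants, and obtained the lower bound from a submodel with constant volatility. Later work treated nonsynchronous data [Kim, Wang and Zou (2016)], entry-dependent thresholds [Kim et al. (2018)] and heavy tails [Fan and Kim (2018), Shin, Kim and Fan (2023)]. The optimality results in these papers concern rates. Exact constants are known in fixed dimension [Gloter and Jacod (2001), Reiss (2011), Bibinger et al. (2014)], but we know of none for large volatility matrices.

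We find this constant. Let $\bar\gamma$ bound the spot variances and $\eta$ the long-run noise variances, and let $s=\pi_n(\sqrt n/\log p)^{q/2}$ be the effective number of entries in a row. Under the conditions of Theorem 3, the minimax risk is asymptotic to
$$
\pi_n^2\left\{\frac{8\,\Phi(\rho)\,\bar\gamma^{3/2}\eta^{1/2}\log(p/s)}{\sqrt n}\right\}^{1-q},\qquad \rho=\lim\frac{\log\{(p\wedge\sqrt n)/s\}}{\log(p/s)},
$$
where
$$
\Phi(\rho)=\inf_{x>1}\Big(1+\frac{\rho}{x^2-1}\Big)\,x\sqrt{\frac{1+x}{2}}.\tag{1}
$$
For nonrandom $\Gamma$ the same formula holds with $\Phi(\rho)$ replaced by $1$. We have $\Phi(0)=1$, $\Phi(1/2)\approx2.33$ and $\Phi(1)\approx2.99$. So the submodel of TWZ determines the rate, but for $\rho>0$ it does not determine the constant.

The upper bound starts from flat-top realized kernels [Barndorff-Nielsen et al. (2008), Varneskov (2016)]. The new difficulty is that the locations of the large entries of $\Gamma$ may depend on the estimation errors. We handle it by thresholding a whole path of estimates, with a kernel chosen for this purpose.

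The lower bound uses a variant of the trigonometric transformation in TWZ and a volatility process with two phases. The covariances that survive the second phase are selected by a rule borrowed from information theory, the likelihood encoder of Song, Cuff and Poor (2016). Its analysis rests on the soft covering idea of Wyner (1975).

The problem is related to sparse covariance estimation from i.i.d. data, where Bickel and Levina (2008) analyzed thresholding and Cai and Zhou (2012) found the optimal rates. Our spectral norm argument follows Cai and Zhou in hiding one bit in each row. The factor $2\log(p/s)$ is familiar from the sequence model of Donoho and Johnstone (1994). The factor $4\bar\gamma^{3/2}\eta^{1/2}$ is the efficient variance for uncorrelated coordinates in Bibinger et al. (2014). The factor $\Phi(\rho)$ appears in none of these settings.

Section 2 defines the estimator, Section 3 gives upper bounds, and Section 4 gives the exact constants and the least favorable model. Section 5 proves the theorems, using three propositions established in the appendices.

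## 2. Volatility matrix estimation

### 2.1. The model set-up

On a filtered probability space with filtration $(\mathcal F_t)$, let
$$
dX(t)=\mu_t\,dt+\sigma_t^T\,dB_t,\qquad Y(t_l)=X(t_l)+\varepsilon(t_l),\qquad t_l=l/n,\quad 1\le l\le n.
$$
Here $B$ is a $p$-dimensional Brownian motion and $\mu,\sigma$ are predictable. We observe the $Y(t_l)$ and estimate $\Gamma=\int_0^1\gamma(t)\,dt$, where $\gamma=\sigma^T\sigma$. Write $\Delta_lY=Y(t_l)-Y(t_{l-1})$.

The parameters $\bar\gamma,\eta,q,\pi_n$ are those of conditions A1–A3 below, and $s$ is as in the introduction. Put
$$
N=(\bar\gamma n/\eta)^{1/2},\qquad h=n/N,\qquad L=\log(p/s),\qquad L_0=\log\{(p\wedge\sqrt n)/s\}.
$$
Passing to subsequences if necessary, we assume $L_0/L\to\rho$. Set
$$
\lambda=\bar\gamma\{8\Phi(\rho)L/N\}^{1/2}.
$$

### 2.2. Estimator

A *kernel* is a smooth, even, compactly supported function $\kappa$ that equals $1$ near $0$. Define
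$$
V_0=\int_{\mathbb R}\kappa^2,\qquad V=\int_{\mathbb R}(\kappa^2+2\kappa'^2+\kappa''^2).
$$
Fix $\delta\in(0,1/2)$ and a kernel with
$$
\sqrt V+\sqrt{\rho V_0}<2(1+\delta)\sqrt{\Phi(\rho)}.\tag{2}
$$

To see that such a kernel exists, put, for $\varsigma>0$ and $x=\sqrt{1+\varsigma}$,
$$
F(\varsigma)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(1+\omega^2)^2+\varsigma}=\frac{1}{4x\sqrt{(1+x)/2}}.
$$
Then $4\Phi(\rho)=\inf_\varsigma(1+\rho/\varsigma)/F(\varsigma)$. Consider the even function with value $1$ at the origin and Fourier transform proportional to $\{(1+\omega^2)^2+\varsigma\}^{-1}$. It has $V+\varsigma V_0=1/F(\varsigma)$. Its derivative vanishes at $0$, so it is a limit of kernels in the Sobolev space $H^2$. Since $(\sqrt V+\sqrt{\rho V_0})^2\le(1+\rho/\varsigma)(V+\varsigma V_0)$, some kernel satisfies (2).

Divide $[0,1]$ into $G$ equal *periods*, where $G$ is a large constant. Let $\kappa$ be supported in $[-c_\kappa,c_\kappa]$. Let $\psi$ be smooth and nondecreasing, equal to $0$ up to $c_\kappa$ and to $1$ from $c_\kappa+1$ on. For period $g$ define
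$$
\chi_g(t)=\psi\big(N(t-\tfrac{g-1}G)\big)\,\psi\big(N(\tfrac gG-t)\big),\qquad
\tilde\Gamma^{(g)}=\sum_{l,m}\chi_g\Big(\frac{l+m}{2n}\Big)\kappa\Big(\frac{l-m}h\Big)\Delta_lY\,\Delta_mY^T .
$$
Put $\varpi=\delta\lambda$ and
$$
a=\bar\gamma\sqrt{2VL/N},\quad b=\bar\gamma\sqrt{2VL_0/N},\quad a_0=\bar\gamma\sqrt{2V_0L/N},\quad b_0=\bar\gamma\sqrt{2V_0L_0/N}.
$$

For an entry $(i,j)$ and $0\le g\le G$, let $R_g=\sum_{g'>g}\tilde\Gamma^{(g')}_{ij}$. Let $\mathcal C(u,v)$ be the set of $x\in\mathbb R$ such that, for some $g$,
$$
\max_{g'\le g}|R_{g'}-x|\le u+5\varpi\qquad\text{and}\qquad|R_g-x|\le v+5\varpi .\tag{3}
$$
This set is a finite union of compact intervals and contains $R_0$. The estimator is defined as follows.

- If $0\in\mathcal C(a,b)$, then $\hat\Gamma_{ij}=0$.
- Otherwise $\hat\Gamma_{ij}$ is the point nearest to $0$ in the convex hull of $\mathcal C(a_0,b_0)$, truncated to $[-\bar\gamma,\bar\gamma]$.

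The index $g$ in (3) stands for the time at which the entry becomes active. Errors made before that time have been selected from among $p$ entries. Later errors have been selected only from among the active entries, of which there are at most about $\sqrt n$. Taking the smallest value compatible with the data is the principle behind soft thresholding [Donoho (1995)].

## 3. Asymptotic theory

Write $\|\cdot\|_d$ for the matrix norm induced by the vector $\ell_d$ norm. For symmetric matrices, $\|\cdot\|_d\le\|\cdot\|_1$ by interpolation. Throughout, $0\le q<1$ is fixed, $0^0=0$, and
$$
\pi_n\to\infty,\qquad s\log p=o(n^{1/4}),\qquad p\ge s\,n^{\beta_0}\ \text{ for some fixed }\beta_0>0.\tag{4}
$$
It follows that $L\asymp\log p=o(N)$, $L_0\asymp\log n$ and $s\asymp\pi_n\lambda^{-q}\to\infty$.

**A1.** The noise is independent of $\mathcal F_1$, strictly stationary, centered and $M$-dependent, with $M$ fixed. It satisfies $E\exp\{\varepsilon_i(t_l)^2/\tau_0\}\le2$ for a constant $\tau_0\ge3\eta$. Its long-run covariance $H=\sum_{|m|\le M}E\,\varepsilon(t_l)\varepsilon(t_{l+m})^T$ has $H_{ii}\le\eta$.

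**A2.** $|\mu_i(t)|\le c_1$ and $\gamma_{ii}(t)\le\bar\gamma$ for all $i$ and $t$.

**A3.** $\max_i\sum_j|\Gamma_{ij}|^q\le\Psi\pi_n$, where $E\Psi^2\le1$.

**A4.** For all $i$, $\sum_j\int_0^1\gamma_{ij}(t)^2dt\le K_n\bar\gamma^2$ and $\sum_jH_{ij}^2\le K_n\eta^2$. Here $K_n\ge2$ is a given sequence with $K_n=o(s)$ and $\log K_n=o(\log p)$.

Let $\mathcal P^+$ be the class of models satisfying A1–A3. Let $\mathcal P$ be the subclass that also satisfies A4, and $\mathcal P^0\subset\mathcal P$ the subclass with nonrandom $\Gamma$. For a class $\mathcal Q$ write
$$
\mathcal R_d(\mathcal Q)=\inf_{\check\Gamma}\sup_{\mathcal Q}E\|\check\Gamma-\Gamma\|_d^2,\qquad \phi_n(x)=\pi_n^2\big(\bar\gamma^{3/2}\eta^{1/2}x/\sqrt n\big)^{1-q}.
$$

**Theorem 1.** *If $G$ is a sufficiently large constant, then for all $1\le d\le\infty$,*
$$
\sup_{\mathcal P}E\|\hat\Gamma-\Gamma\|_d^2\le\{(1+13\delta)^2+o(1)\}\,\phi_n\big(8\Phi(\rho)L\big).
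$$

**Theorem 2.** *For all $1\le d\le\infty$,*
$$
\mathcal R_d(\mathcal P^0)\le(1+o(1))\,\phi_n(8L),\qquad \mathcal R_d(\mathcal P^+)\le(1+o(1))\,\phi_n(192\log p).
$$

**Remark 1.** Conditions A1–A3 are the assumptions of TWZ, parametrized so that a constant can be stated. The minimax theorem of TWZ requires $p\ge n^{\beta/2}$ with $\beta>1$, and $\pi_n\le Cn^{(1-q)/4}(\log p)^{-(3-q)/2}$. These two conditions imply the last two in (4).

**Remark 2.** Condition A4 is additional. Its first part holds whenever $\|\gamma(t)\|_2\le K_n\bar\gamma$, and its second part holds for cross-sectionally independent noise. The spot volatility need not be sparse, continuous or independent of $B$.

## 4. Optimal constant

The main result is the following.

**Theorem 3.** *Suppose that $d\in\{1,\infty\}$, or that $1\le d\le\infty$ and $\log s=o(\log p)$. Then*
$$
\frac{\mathcal R_d(\mathcal P)}{\phi_n(8\Phi(\rho)L)}\to1\qquad\text{and}\qquad\frac{\mathcal R_d(\mathcal P^0)}{\phi_n(8L)}\to1 .
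$$

**Theorem 4.** *If $p\ge n^{\beta/2}$ for some $\beta>1$, then for all $1\le d\le\infty$,*
$$
\mathcal R_d(\mathcal P^0)\ge(1+o(1))\,\phi_n\big(4\log(p/s^2)\big).
$$

**Remark 3.** The condition $\log s=o(\log p)$ holds for $q=0$ with slowly growing $\pi_n$. It also holds for every $q$ when $\log p/\log n\to\infty$. For example, take $q=0$, $\pi_n=\log p$ and $p\asymp n^{\beta/2}$ with $\beta\ge1$. The minimax squared spectral error over $\mathcal P$ is then asymptotic to
$$
8\,\Phi(1/\beta)\,\bar\gamma^{3/2}\eta^{1/2}\,\pi_n^2\log p/\sqrt n .
$$

**Remark 4.** Since $\mathcal P^0\subset\mathcal P\subset\mathcal P^+$, all our lower bounds apply to $\mathcal P^+$. In particular, Theorems 2 and 4 give the minimax theorem of TWZ for $\pi_n\to\infty$ with explicit constants and without A4. We do not determine the exact constant for $\mathcal P^+$, nor for $1<d<\infty$ when $s$ is a power of $p$. The tuning of $\hat\Gamma$ uses $\bar\gamma$, $\eta$ and $\log s$.

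From now on we rescale the data so that $\bar\gamma=1$. This changes $\eta$ and $\pi_n$ by constant factors, under which the statements are invariant. Then $h=\eta N$.

### 4.1. Model transformation

Take $X(0)=0$, zero drift and i.i.d. $N(0,\eta I)$ noise. Let $n_1=\lfloor(1-\delta)n\rfloor$ and $t_*=n_1/n$, and set
$$
\gamma(t)=I+A\quad(t\le t_*),\qquad \gamma(t)=I-\frac{t_*}{1-t_*}A'\quad(t>t_*).\tag{5}
$$
The matrix $A$ is drawn at time $0$, while $A'$ may depend on the path of $X$ up to $t_*$. Then $\Gamma=I+t_*(A-A')$.

Reveal $X(t_*)$ and $A'$ to the statistician, and take increments of the sequence $0,Y(t_1),\dots,Y(t_{n_1-1}),X(t_*)$. In each coordinate, the noise part of these increments has covariance $\eta$ times the Laplacian of a path with $n_1$ vertices. Diagonalizing this Laplacian and multiplying by $\sqrt n$ gives
$$
y_l=x_l+(f_l-1)^{1/2}e_l,\qquad f_l=1+4n\eta\sin^2\frac{\pi l}{2n_1},\qquad0\le l<n_1 .
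$$
Given $A$, the vectors $x_l\sim N(0,I+A)$ and $e_l\sim N(0,I)$ are all independent. Denote this law by $P_A$. The $x_l$ are functions of the path of $X$ up to $t_*$.

The remaining observations can be simulated from $X(t_*)$ and $A'$. Hence every estimator is a randomized function of $(y,A')$.

### 4.2. Lower bound

We use two designs.

- The *fixed design* has $\theta=(8L/N)^{1/2}$, $m=1$ and $u_l=0$.
- The *adaptive design* is used only when $\rho>0$. It has $\theta=\lambda$, $m=\lfloor e^{(1-\delta/2)L_0}\rfloor$ and $u_l=\theta\varsigma/(f_l^2+\varsigma)$, where $\varsigma$ minimizes $(1+\rho/\varsigma)/F(\varsigma)$.

Put $w_l=\theta-u_l$, $v_1=\sum u_l^2$ and $v_2=\sum w_l^2/f_l^2$. By dominated convergence of Riemann sums,
$$
v_1\sim-t_*N\theta^2\varsigma^2F'(\varsigma),\qquad v_2\sim t_*N\theta^2\{F(\varsigma)+\varsigma F'(\varsigma)\}.
$$
The second formula also holds in the fixed design, with $\varsigma=0$. The minimizer satisfies $-\varsigma F'/F=\rho/(\varsigma+\rho)$. Therefore
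$$
v_2\sim2(1-\delta)L\ \text{ in both designs},\qquad v_1\sim2(1-\delta)L_0\ \text{ in the adaptive design}.\tag{6}
$$
Also $\theta^2\sum f_l^{-2}=O(L)$.

Let
$$
\bar k=\lfloor(\pi_n-1)\theta^{-q}\rfloor,\qquad k=\lfloor(1-\delta)\bar k\rfloor,\qquad J=\lfloor p/(2k)\rfloor.
$$
Then $k\asymp s$, $\log J=L+O(1)$ and $m=o(J)$, and (4) gives $k^2\theta^2L\to0$.

Call $r$ of the coordinates *rows*. Call $kJ$ other coordinates *columns*, and divide them into $k$ groups of size $J$. We take $r=1$ or, if $\log s=o(\log p)$, $r=kJ$. A *slot* $\sigma$ consists of the $J$ positions $(i,j)$ with $i$ a given row and $j$ in a given group. The matrices $A_0$ and $S$ below are symmetric and vanish outside the slots and their transposes.

**The prior $\Pi$.** Give the rows independent uniform signs $\xi_i$. Independently in each slot, choose $m-1$ positions uniformly and give $A_0$ independent uniform values $\pm\theta$ there. Then choose a *survivor* uniformly among the other $J'=J-m+1$ positions, and give $S$ the value $\xi_i$ there. Set $A=A_0+\theta S$.

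Call a position *eligible* if $A_{ij}=\theta\xi_i$. Given $(\xi,A)$, the survivors are independent and uniform on the eligible positions of their slots.

Let $\mathcal G$ be the following event, which is determined by $(\xi,A)$. Every slot has at least $m/3$ eligible positions. Moreover $A$, and every symmetric matrix obtained by keeping at most one entry of $A$ per slot, has spectral norm at most $\varrho$. Appendix II shows that $\Pi(\mathcal G)\to1$ for a suitable $\varrho\to0$.

**The model $\mathbb P$.** Draw $(\xi,A)$ from $\Pi(\cdot\mid\mathcal G)$ and run the first phase of (5). Then, independently in each slot, select the survivor among the eligible positions with probability proportional to
$$
\Lambda_{ij}=\exp\Big\{-\sum_lu_l(\xi_ix_{li}x_{lj}-\theta)-v_1/2\Big\}.
$$
This defines $S$ and $A_0=A-\theta S$.

Obtain $S^\circ$ from $S$ by keeping only the first $\bar k$ survivors in each column, and let $\mathcal E$ be the set of slots whose survivor is deleted. Finally put $A'=A-\theta S^\circ$, so that
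$$
\Gamma=I+t_*\theta S^\circ.
$$
The volatility is predictable, has unit diagonal, and is within $O(\varrho)$ of $I$ in spectral norm. Since $1+\bar k\theta^q\le\pi_n$, the model belongs to $\mathcal P$. In the fixed design it is a mixture of models in $\mathcal P^0$.

**Two comparison laws.** Under $\mathbb Q$, $(\xi,A_0,S)$ has law $\Pi$, the $x_l$ are conditionally independent $N(0,I+A-u_lS)$, and $y$ is obtained from $x$ as before.

Under $\mathbb M$, $(\xi,A_0)$ has its $\Pi$ law and $y\sim P_{A_0}$. Given these, the survivors are independent. The survivor of slot $\sigma$ has law $\nu_\sigma$, which is proportional on the $J'$ available positions to
$$
\Lambda'_{ij}=\exp(U_{ij}-v_2/2),\qquad U_{ij}=\xi_i\sum_lw_lf_l^{-2}y_{li}y_{lj}.
$$
In both definitions, a matrix that is not positive definite is replaced by $I$. This does not happen on $\mathcal G$.

Write $D$ for Kullback–Leibler divergence and $j_\sigma$ for the survivor of $\sigma$. The divergence from $\mathbb M$ refers to the law of $(\xi,A_0,S,y)$.

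**Proposition 5.** *(i) In both designs, for some $c>0$,*
$$
D(\mathbb P\|\mathbb Q)\le o(1)+Crkp^{-c},\qquad D(\mathbb P\|\mathbb M)\le o(r)+Crkp^{-c},\qquad \max_\sigma\mathbb P\{\nu_\sigma(j_\sigma)>p^{-c}\}\to0 .
$$

*(ii) Suppose $p\ge n^{\beta/2}$ with $\beta>1$. Use the fixed design with $\theta^2$ changed to $4\log(p/s^2)/N$, and take $r=kJ$ whether or not $\log s=o(\log p)$. Then $D(\mathbb P\|\mathbb Q)=o(1)$ and $D(\mathbb P\|\mathbb M)=o(r)$.*

## 5. Proofs

Positive constants $c,C$ may depend on all fixed parameters, but not on $n$, $p$ or the model. All statements are for large $n$.

### 5.1. Proofs of Theorems 1 and 2

Let $(u,v]$ be a union of periods, and let $W_{lm}$ be the sum of their weights in Section 2.2. These weights are symmetric and involve only increments inside $(u,v]$. Put $W'_{lm}=W_{lm}-W_{l,m+1}$ and $W''_{lm}=W'_{lm}-W'_{l+1,m}$. With $X^*$ the martingale part of $X$, define $z=z^0+z^1$ by
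$$
z^0_{ij}=\sum_{l,m}W_{lm}\Big\{\Delta_lX_i^*\Delta_mX_j^*-1(l=m)\int_{t_{l-1}}^{t_l}\gamma_{ij}\Big\},
$$
$$
z^1_{ij}=\sum_{l,m}W'_{lm}\big\{\Delta_lX_i^*\,\varepsilon_j(t_m)+\Delta_lX_j^*\,\varepsilon_i(t_m)\big\}+\sum_{l,m}W''_{lm}\big\{\varepsilon_i(t_l)\varepsilon_j(t_m)-E\varepsilon_i(t_l)\varepsilon_j(t_m)\big\}.
$$
The next two propositions use only A1, A2 and (4). They are proved in Appendix I.

**Proposition 6.** *With probability at least $1-pe^{-N}$, for all $i,j$,*
$$
\Big|\sum_{l,m}W_{lm}\Delta_lY_i\Delta_mY_j-\int_u^v\gamma_{ij}-z_{ij}\Big|\le CN^{-1/2}.
$$

**Proposition 7.** *Fix an integer $k\ge1$ and $\delta'>0$, and let $x\asymp\lambda$.*

*(a) For all $i,j$, $P(|z_{ij}|\ge x)\le C\exp[-Nx^2/\{4(v-u)V+\delta'\}]$. The same holds for $z^0_{ij}$.*

*(b) There is $\delta_0>0$ with the following property. Let $i,j_1,\dots,j_k$ be distinct. Let $\Omega$ be the event that $\int_0^1\gamma_{jj'}^2+H_{jj'}^2\le\delta_0$ for all $j\ne j'$ among these $k+1$ indices. For any fixed signs, write $Z=\sum_\nu\pm z_{ij_\nu}=Z^0+Z^1$. Then*
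$$
P(Z\ge kx,\ \Omega\mid\mathcal F_u)\le C\exp\Big\{-\frac{kNx^2}{2V+1/k}\Big\},\tag{7}
$$
*and the same holds with $(Z^0,V_0)$ in place of $(Z,V)$. Moreover,*
$$
E\big[P(Z^1\ge kx\mid\mathcal F_1)^k\,1_\Omega\big]\le C\exp\Big\{-\frac{k^2Nx^2}{2V+1/k}\Big\}.\tag{8}
$$

**Proof of Theorem 1.** The loss $\|\hat\Gamma-\Gamma\|_1$ is at most $2p$, and $\lambda\ge p^{-C}$. We can therefore fix $\alpha$ so large that events of probability $O(p^{1-\alpha})$ contribute $o(\lambda^2)$ to the risk.

For an entry $(i,j)$, write $z_g,z_g^0,z_g^1$ for the errors belonging to $(g/G,1]$. Put $\vartheta_g=\int_0^{g/G}\gamma_{ij}$. Let $\tau$ be the largest $g$ with $\max_{g'\le g}|\vartheta_{g'}|\le\varpi$.

Apply Proposition 6, and Proposition 7(a) with $v-u=\delta'=1/G$. If $G$ is large, then outside an event of probability $O(p^{-\alpha})$ all entries satisfy
$$
|R_g-(\Gamma_{ij}-\vartheta_g)-z_g|\le\varpi,\qquad|z_g-z_{g+1}|\le\varpi,\qquad|z_g^0-z^0_{g+1}|\le\varpi.\tag{9}
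$$
Call an entry *regular* if the following hold:

- (R1) $|z_g|\le a+\varpi$ and $|z^0_g|\le a_0+\varpi$ for all $g$;
- (R2) $|z_g|\le b+\varpi$ and $|z^0_g|\le b_0+\varpi$ for all $g>\tau$;
- (R3) if $|\Gamma_{ij}|>\varpi$, then $|z_g^1|\le\varpi$ for all $g$.

*Step 1: few entries are irregular.* Fix $i$, $g<G$, $\delta_1>0$ and a large integer $k$. Call $(j_1,\dots,j_k)$ *free* if $i,j_1,\dots,j_k$ are distinct and $\Omega$ occurs. By A4, each index violates the inequality defining $\Omega$ with at most $CK_n=o(s)$ other indices. Hence any set $\mathcal J$ of at least $\delta_1s$ indices contains at least $|\mathcal J|^k/2$ free tuples.

Since $N\varpi^2\ge8\delta^2L$, there is $c_0>0$, independent of $k$, such that
$$
N(a+\varpi)^2/(2V+1/k)\ge L+c_0L
$$
for all large $k$. By (7), the expected number of free tuples in $\{j:|z_g|>a+\varpi\}$ is at most $Cp^ke^{-k(1+c_0)L}=Cs^ke^{-c_0kL}$. By Markov's inequality, this set has fewer than $\delta_1s$ elements except with probability $Ce^{-c_0kL}$. That probability is $O(p^{-\alpha})$ for large $k$. The same argument treats $z^0_g$ in (R1).

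For (R2), the set $\{j:\tau<g\}$ is $\mathcal F_{g/G}$-measurable. Since $\vartheta_{g'}^2\le\int_0^1\gamma_{ij}^2$, its size is at most
$$
p\wedge(K_n/\varpi^2)\le CK_nse^{L_0}.
$$
Repeat the argument conditionally on $\mathcal F_{g/G}$, counting only tuples from this set. The expected count is at most $C(K_ns)^ke^{-c_0kL}$. This suffices because $\log K_n=o(L)$.

For (R3), use (8) and Markov's inequality. Outside an $\mathcal F_1$-measurable event of probability $Cp^{k+\alpha k}e^{-c_0k^2L}=O(p^{-\alpha})$, every free tuple and every choice of signs satisfies
$$
P(Z^1\ge k\varpi\mid\mathcal F_1)\le p^{-\alpha}.
$$
The set $T=\{j:|\Gamma_{ij}|>\varpi\}$ is $\mathcal F_1$-measurable, and $|T|\le C\Psi s$. Counting tuples conditionally on $\mathcal F_1$ shows that, except with probability $O(p^{-\alpha})$, at most $\delta_1(|T|+s)$ elements of $T$ have $|z^1_g|>\varpi$.

Thus, with probability $1-O(p^{1-\alpha})$, every row has at most $C\delta_1(1+\Psi)s$ irregular entries. This $C$ does not depend on $\delta_1$.

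*Step 2: regular entries.* Suppose $x\in\mathcal C(u,v)$ and $x'\in\mathcal C(u',v')$. Comparing both with $R_g$ at the smaller of their two indices in (3) gives
$$
|x-x'|\le\max(u+v',u'+v)+10\varpi.\tag{10}
$$
Since $V_0\le V$ and $L_0\le L$, we have $a_0+b_0\le a_0+b\le a+b_0$. By (2), $a+b_0\le(1+\delta)\lambda$.

By (9) and (R2), a regular entry has $|z_\tau|\le b+2\varpi$ and $|z^0_\tau|\le b_0+2\varpi$; both errors vanish if $\tau=G$.

If $|\Gamma_{ij}|\le\varpi$, then taking $g=\tau$ in (3) shows that $0\in\mathcal C(a,b)$. Hence $\hat\Gamma_{ij}=0$.

If $|\Gamma_{ij}|>\varpi$, the same choice and (R3) show that $\Gamma_{ij}\in\mathcal C(a_0,b_0)$. Then $\hat\Gamma_{ij}$ lies between $0$ and $\Gamma_{ij}$. Whichever branch of the definition applies, (10) bounds its error by $a+b_0+10\varpi$.

In all cases,
$$
|\hat\Gamma_{ij}-\Gamma_{ij}|\le\min\{|\Gamma_{ij}|,(1+11\delta)\lambda\}\le(1+11\delta)|\Gamma_{ij}|^q\lambda^{1-q}.
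$$

*Step 3: conclusion.* For any entry, the untruncated estimate is within $a+5\varpi$ of $R_0$. By (9), $|R_0-\Gamma_{ij}|\le(G+1)\varpi$. So an irregular entry has error at most $C\lambda$. Taking $\delta_1$ small, we obtain with probability $1-O(p^{1-\alpha})$
$$
\|\hat\Gamma-\Gamma\|_1\le\{(1+11\delta)\Psi+\delta(1+\Psi)\}\,\pi_n\lambda^{1-q}.
$$
The theorem follows from $E\Psi^2\le1$ and the symmetry of $\hat\Gamma$. ∎

**Proof of Theorem 2.** Choose a kernel with $V$ arbitrarily close to $4$, as in (2) with $\rho=0$.

In $\mathcal P^0$, the set $T$ is nonrandom and has $O(s)$ elements. By the counting argument with (7), all but $\delta_1s$ of them have $|z_0|\le\varpi$. Soft threshold $R_0$ at $a+3\varpi$ and truncate to $[-1,1]$. Apart from $C\delta_1s$ entries per row, each with error $O(\lambda)$, the error is at most $\min(|\Gamma_{ij}|,a+5\varpi)$. Letting $\delta_1$ and then $\delta$ tend to $0$ gives the first bound.

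In $\mathcal P^+$, truncate $R_0$ to $[-1,1]$, call the result $\bar R_{ij}$, and soft threshold it at $x=\{(12V+\delta)\log p/N\}^{1/2}$. The error is at most
$$
\min(|\Gamma_{ij}|,2x)+e_{ij},\qquad e_{ij}=(|\bar R_{ij}-\Gamma_{ij}|-x)_+\le2.
$$
Propositions 6 and 7(a) give $P(e_{ij}>0)\le Cp^{-3-c}$. They also show that $P(e_{ij}>C'\lambda)$ is below any given power of $p^{-1}$ when $C'$ is large. Hence
$$
E\max_i\Big(\sum_je_{ij}\Big)^2\le p^3\max_{i,j}Ee_{ij}^2=o(\lambda^2).
$$
The remaining terms sum to at most $\Psi\pi_n(2x)^{1-q}$ in each row. ∎

### 5.2. Proofs of Theorems 3 and 4

Only the lower bounds remain. Use the adaptive design for $\mathcal P$ when $\rho>0$, and the fixed design in the other cases of Theorem 3. For Theorem 4 use the design of Proposition 5(ii).

We will show that every estimator satisfies
$$
E_{\mathbb P}\|\check\Gamma-\Gamma\|_d\ge(1-\delta-o(1))\,t_*k\theta .\tag{11}
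$$
The right side is asymptotic to $(1-\delta)^3\pi_n\theta^{1-q}$. Both theorems then follow by Jensen's inequality and letting $\delta\to0$. We use the entropy inequality
$$
E_\mu f\le D(\mu\|\nu)+\log E_\nu e^f.\tag{12}
$$

*Case 1: $d\in\{1,\infty\}$ in Theorem 3.* Take $r=1$. Then $S^\circ=S$, so $\check\Gamma$ is a randomized function of $(y,A_0)$. By transposition we may assume $d=\infty$.

Suppose the sum of absolute errors in slot $\sigma$ is less than $(1-\delta)t_*\theta$. Then the absolute values of $\check\Gamma$ in the slot sum to less than $2t_*\theta$, and the one at $j_\sigma$ exceeds $\delta t_*\theta$. So $j_\sigma$ belongs to a list $\mathcal L_\sigma$ of at most $2/\delta$ positions, determined by $\check\Gamma$.

Let $\mu_\sigma$ be the $\mathbb P$-law of $j_\sigma$ given $(\xi,A_0,y)$. The survivors are conditionally independent under $\mathbb M$, so the chain rule gives
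$$
\sum_\sigma ED(\mu_\sigma\|\nu_\sigma)\le D(\mathbb P\|\mathbb M)=o(k).
$$
Also,
$$
\mathbb P(j_\sigma\in\mathcal L_\sigma)\le\mathbb P\{\nu_\sigma(j_\sigma)>p^{-c}\}+2p^{-c}/\delta+E\|\mu_\sigma-\nu_\sigma\|_{TV}.
$$
By Proposition 5 and Pinsker's inequality, the average of this bound over the $k$ slots tends to $0$. This proves (11).

*Case 2: general $d$.* Take $r=kJ$. In the settings of both theorems, Proposition 5 gives $D(\mathbb P\|\mathbb Q)=o(J)$ and $D(\mathbb P\|\mathbb M)=o(r)$.

We first bound $|\mathcal E|=\sum_j(d_j-\bar k)_+$, where $d_j$ is the number of survivors in column $j$. Under $\mathbb Q$, the $d_j$ form independent multinomial vectors, with $Ed_j=k$. They are therefore negatively associated [Joag-Dev and Proschan (1983)], so the expectation of a product of nonnegative increasing functions of them is at most the product of the expectations. Hence
$$
\log E_{\mathbb Q}e^{\delta|\mathcal E|}\le r\exp\{k(e^\delta-1)-\delta\bar k\}\le re^{-ck}=o(J).
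$$
By (12) and Markov's inequality, $\mathbb P(|\mathcal E|>J)\to0$.

Let $\check\xi_i$ be $\sum_j\check\Gamma_{ij}/(t_*k\theta)$, with the sum over columns, truncated to $[-1,1]$. Call a row *intact* if it has no slot in $\mathcal E$. Apply $\check\Gamma-\Gamma$ to the indicator vector of the $r$ columns and use Hölder's inequality. This gives
$$
\|\check\Gamma-\Gamma\|_d\ge\frac1r\sum_{\text{rows }i}\Big|\sum_{\text{columns }j}(\check\Gamma-\Gamma)_{ij}\Big|\ge\frac{t_*k\theta}r\sum_{i\text{ intact}}(1-\check\xi_i\xi_i).\tag{13}
$$

Let $\mathcal B$ be the event that $|\mathcal E|\le J$ and $\sum_{i\text{ intact}}\check\xi_i\xi_i\ge\delta r$. Fix a set $\mathcal E_0$ of at most $J$ slots, and compute the estimator as if $\mathcal E=\mathcal E_0$. Set it to $0$ if the resulting second-phase volatility is not positive semidefinite. It is then a randomized function of $y$, $A_0$ and the signed survivors in $\mathcal E_0$.

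Under $\mathbb M$, given these variables, the signs of the rows with no slot in $\mathcal E_0$ are independent and uniform. Hoeffding's inequality and a union bound over $\mathcal E_0$ give
$$
\mathbb M(\mathcal B)\le(ek^2)^Je^{-\delta^2r/2}\le e^{-cr}.
$$
Applying (12) with $f=cr1_{\mathcal B}$ shows that $\mathbb P(\mathcal B)\to0$. With probability tending to one, the right side of (13) is therefore at least $t_*k\theta(1-1/k-\delta)$. This proves (11). ∎

## Appendix I: Proofs of Propositions 6 and 7

Let $\mathcal H_l$ be generated by $\mathcal F_{t_l}$ and the noise up to time $t_l$.

**Lemma 8.** *Fix $Q>0$, and let $\mathcal I,\mathcal I'$ be intervals of indices in $(l_0+M,l_0+Qh]$. The following hold conditionally on $\mathcal H_{l_0}$.*

*(a) For nonrandom $|c_l|\le1$, the sums $\sum_{\mathcal I}c_l\Delta_lX^*_i$ and $h^{-1}\sum_{\mathcal I}c_l\varepsilon_i(t_l)$ have sub-Gaussian norm at most $C_QN^{-1/2}$.*

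*(b) The sum of the terms of $z^0_{ij}$, or of $z^1_{ij}$, over $\mathcal I\times\mathcal I'$ has mean zero and sub-exponential norm at most $C_Q/N$.*

*Proof.* The first sum in (a) is a stochastic integral with quadratic variation $O(1/N)$. The second splits into $M+1$ sums of independent variables, and is independent of $\mathcal H_{l_0}$.

The means in (b) vanish by the martingale property and A1. The arrays $W_{lm}$, $hW'_{lm}$ and $h^2W''_{lm}$ are values at $(l/h,m/h)$ of functions whose derivatives of each order are bounded uniformly in $n$. After a smooth cutoff, these functions have Fourier expansions on a square of side $Q+2$, with coefficients of bounded absolute sum. Each Fourier mode contributes a product of two sums of the kind in (a). The centering terms are $O(1/N)$. ∎

### I.1. Proof of Proposition 6

After summation by parts, the difference to be bounded consists of four parts.

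First, $\sum_lW_{ll}\int_{t_{l-1}}^{t_l}\gamma_{ij}-\int_u^v\gamma_{ij}=O(1/N)$, because the tapers affect only $O(h)$ indices.

Second, $\sum W''_{lm}E\varepsilon_i(t_l)\varepsilon_j(t_m)=O(1/N)$. Indeed $|W''_{lm}|\le Ch^{-2}$, and since $\kappa$ is constant near $0$, only $O(h)$ of the $W''_{lm}$ with $|l-m|\le M$ are nonzero.

Third, the term quadratic in the drift is $O(h/n)=O(1/N)$.

Fourth, each of the two terms linear in the drift is bounded by an expression of the form
$$
Cn^{-1}\sum_m|\Xi_m|,\qquad \Xi_m=\sum_lW_{lm}\Delta_l(X_i^*+\varepsilon_i).
$$
Split the indices $m$ into residue classes modulo $h'=\lceil(2c_\kappa+1)h\rceil$. Each class has $O(N)$ members, whose windows are more than $M$ apart. Successive conditioning and Lemma 8(a) give $E\exp(\sqrt N\sum_{\text{class}}|\Xi_m|)\le e^{CN}$. By Jensen's inequality, the same bound holds when the exponent is averaged over the classes. Hence $n^{-1}\sum_m|\Xi_m|\le CN^{-1/2}$ except with probability $e^{-N}$. A union bound over $i$ completes the proof. ∎

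### I.2. Proof of Proposition 7

We prove (7) first and then give the changes needed for the other statements.

*Blocking.* Cut $(u,v]$ into blocks $I_r$ of about $Qh$ observations, where $Q$ is a large constant. Let $\zeta_r$ collect the terms of $Z$ with both indices in block $r$, excluding its first $M$ indices. Let $E_r$ denote conditional expectation given $\mathcal H$ at the start of the block.

Every other nonzero term has both indices within $c_\kappa h+M+1$ of a block boundary. Group these terms by boundary. By Lemma 8(b), they form $O(N/Q)$ martingale differences with conditional sub-exponential norm at most $C/N$, where $C$ does not depend on $Q$. For fixed $\epsilon>0$, their sum therefore exceeds $\epsilon x$ with conditional probability at most $\exp(-cQ\epsilon^2Nx^2)$. We choose $\epsilon$ small and then $Q$ so large that this is below the required bound.

*Conditional variances.* Use the subscript $\bullet$ for the signed sum of the coordinates $j_1,\dots,j_k$. Let $\omega(t)$ be the sum of $\gamma_{jj'}(t)^2+H_{jj'}^2$ over distinct $j,j'\in\{i,j_1,\dots,j_k\}$. Then $\omega$ is bounded, and
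$$
\gamma_{\bullet\bullet}\le k+C\sqrt\omega,\qquad H_{\bullet\bullet}\le k\eta+C\sqrt\omega,\qquad|\gamma_{i\bullet}|+|H_{i\bullet}|\le C\sqrt\omega .\tag{14}
$$

Only $O(1)$ blocks meet a taper, and they contribute $O(N^{-2})$ to the total variance. In the other blocks, up to factors $1+o(1)$,
$$
\sum_mW_{lm}^2\le h\int\kappa^2,\qquad\sum_mW_{lm}'^2\le h^{-1}\int\kappa'^2,\qquad\sum_mW_{lm}''^2\le h^{-3}\int\kappa''^2 .
$$
The parts of $\zeta_r$ with weights $W$, $W'$ and $W''$ are conditionally uncorrelated, because the noise is independent of $\mathcal F_1$. We bound their variances in turn, writing $|I_r|$ for the duration of the block.

1. By Itô's formula, the $W$ part is $\int(\mathcal A_\bullet\,dX_i^*+\mathcal A_i\,dX_\bullet^*)$. Here $\mathcal A_j(t)$ is the $W$-weighted integral of $dX_j^*$ over the earlier part of the block. The variance is
$$
E_r\int(\gamma_{ii}\mathcal A_\bullet^2+\gamma_{\bullet\bullet}\mathcal A_i^2+2\gamma_{i\bullet}\mathcal A_i\mathcal A_\bullet)\,dt.
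$$
The squared weight in $\mathcal A_j(t)$ integrates to at most $(1+o(1))\int\kappa^2/(2N)$, and $E_r\mathcal A_j^4\le CN^{-2}$. By the Itô isometry, the leading terms in (14) contribute at most $(1+o(1))k|I_r|N^{-1}\int\kappa^2$.

2. By stationarity, $M$-dependence and the smoothness of the weights,
$$
\operatorname{Cov}\Big(\sum_mW'_{lm}\varepsilon_j(t_m),\sum_mW'_{lm}\varepsilon_{j'}(t_m)\Big)=H_{jj'}\sum_mW_{lm}'^2+O(h^{-2}).
$$
So the $W'$ part has variance
$$
\sum_{l,m}W_{lm}'^2\,E_r\int_{t_{l-1}}^{t_l}(\gamma_{ii}H_{\bullet\bullet}+\gamma_{\bullet\bullet}H_{ii}+2\gamma_{i\bullet}H_{i\bullet})\,dt+O(N^{-3}).
$$
Its leading terms contribute at most $(2+o(1))k|I_r|N^{-1}\int\kappa'^2$.

3. Expand the fourth moments of the noise into covariances and cumulants. Only $O(h)$ of the cumulants in a block are nonzero. So the $W''$ part has variance
$$
(H_{ii}H_{\bullet\bullet}+H_{i\bullet}^2)\sum_{l,m}W_{lm}''^2+O(N^{-3}).
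$$
Its leading term contributes at most $(1+o(1))k|I_r|N^{-1}\int\kappa''^2$.

For the terms containing $\sqrt\omega$, use $\sqrt\omega\le\epsilon'+\omega/\epsilon'$ and $\sqrt\omega\,\mathcal A^2\le\epsilon'N\mathcal A^4+\omega/(\epsilon'N)$, with $\epsilon'$ small. Summing over blocks gives
$$
N\sum_rE_r\zeta_r^2\le kV+\frac18+C\sum_rE_r\int_{I_r}\omega .
$$
By Azuma's inequality, the last sum is at most $\int_0^1\omega+\delta_0$, except with conditional probability $e^{-cN}$. On $\Omega$ we have $\int_0^1\omega\le(k+1)^2\delta_0$. For small $\delta_0$, we therefore have $N\sum_rE_r\zeta_r^2\le kV+1/4$ on $\Omega$, outside that exceptional event.

*Exponential bound.* For $t=O(N\lambda)=o(N)$, Lemma 8(b) gives
$$
\log E_re^{t\zeta_r}\le t^2E_r\zeta_r^2/2+C|t|^3/N^3.
$$
The cubic terms sum to $o(t^2/N)$. By the exponential supermartingale inequality, the conditional probability that $\Omega$ occurs and $\sum\zeta_r\ge(k-\epsilon)x$ is at most
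$$
\exp\Big\{-(1-o(1))\frac{N(k-\epsilon)^2x^2}{2kV+1/2}\Big\}+e^{-cN}.
$$
Since $Nx^2=o(N)$ and $\epsilon$ is small, (7) follows. For $Z^0$, only the $W$ part is present, which gives $V_0$ in place of $V$.

*Proof of (8).* Take $k$ independent copies of the noise, keeping the same process $X$. The left side of (8) is the probability that $\Omega$ occurs and all $k$ copies of $Z^1$ are at least $kx$. In that case their sum is at least $k^2x$. Block terms from different copies are conditionally uncorrelated, so their variances add. The preceding argument applies with variance bound $k(kV+1/4)$.

*Proof of (a).* Take $k=1$ and $\bullet=j$, allowing $j=i$. In items 1–3, the Cauchy–Schwarz inequality bounds each cross term by the sum of the other terms. Hence $N\sum_rE_r\zeta_r^2\le2(v-u)V+o(1)$, with no exceptional event. The exponential bound, applied to both signs, gives (a). ∎

## Appendix II: Proof of Proposition 5

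### II.1. Two technical lemmas

The first lemma is a Gaussian form of soft covering.

**Lemma 9.** *Let $Z_1,\dots,Z_m$ be independent standard normal variables and $\bar Z_v=m^{-1}\sum_j\exp(\sqrt vZ_j-v/2)$. Then $-E\log\bar Z_v\le v/2$. If $v\le2(1-\epsilon)\log m$ for a fixed $\epsilon\in(0,1)$, then both $E|\bar Z_v-1|$ and $-E\log\bar Z_v$ are at most $Cm^{-c}$.*

*Proof.* Jensen's inequality gives
$$
-\log\bar Z_v\le v/2-\sqrt v\,m^{-1}\sum_jZ_j,
$$
and hence the first claim.

The inequality of von Bahr and Esseen (1965) states that $E|\sum\zeta_j|^{1+\epsilon}\le2\sum E|\zeta_j|^{1+\epsilon}$ for independent centered $\zeta_j$. It yields
$$
E|\bar Z_v-1|^{1+\epsilon}\le Cm^{-\epsilon}e^{\epsilon(1+\epsilon)v/2}\le Cm^{-\epsilon^3}.
$$
On $\{\bar Z_v\ge1/2\}$, use $-\log\bar Z_v\le2|\bar Z_v-1|$. On the complement, use the Jensen bound and the Cauchy–Schwarz inequality. ∎

**Lemma 10.** *Let $P=\bigotimes_lN(0,\Sigma_l)$ and $P'=\bigotimes_lN(0,\Sigma_l-\alpha_lS)$. Suppose that $\|\Sigma_l-I\|_2\le\varrho$ and $\|\alpha_lS\|_2\le\varrho$, with $\varrho$ small. Define $\mathrm{Rem}$ by*
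$$
\log\frac{dP'}{dP}(z)=-\frac12\sum_l\alpha_l(z_l^TSz_l-\operatorname{tr}S\Sigma_l)-\frac14\|S\|_F^2\sum_l\alpha_l^2+\mathrm{Rem}.
$$
*Then every law $\mu$ satisfies*
$$
|E_\mu\mathrm{Rem}|\le C\varrho\Big\{D(\mu\|P)+\|S\|_F^2\sum_l\alpha_l^2\Big\}.
$$

*Proof.* Put $z_l=\Sigma_l^{1/2}\zeta_l$ and $C_l=\alpha_l\Sigma_l^{-1/2}S\Sigma_l^{-1/2}$. The log likelihood ratio equals
$$
-\frac12\sum_l\big[\zeta_l^T\{(I-C_l)^{-1}-I\}\zeta_l+\log\det(I-C_l)\big].
$$
Its $P$-mean is $-\frac14(1+O(\varrho))\|S\|_F^2\sum\alpha_l^2$. This bounds $E_P\mathrm{Rem}$.

The centered remainder is a sum of Gaussian quadratic forms, with matrices
$$
-\tfrac12\{(I-C_l)^{-1}-I-\alpha_l\Sigma_l^{1/2}S\Sigma_l^{1/2}\}.
$$
These have Frobenius norm $O(\varrho|\alpha_l|\|S\|_F)$ and spectral norm $O(\varrho^2)$. Hence
$$
\log E_P\exp\{\pm(\mathrm{Rem}-E_P\mathrm{Rem})/\varrho\}\le C\|S\|_F^2\sum_l\alpha_l^2,
$$
and (12) completes the proof. ∎

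### II.2. Proof of the proposition

*Step 1: the event $\mathcal G$.* In the adaptive design, $m\ge p^c$ and
$$
\theta^2km\le CLe^{-\delta L_0/2}\le p^{-c}.
$$
Hoeffding's inequality shows that all slots have at least $m/3$ eligible positions with probability tending to one. In the fixed design this is automatic.

If $r=1$, the norms in the definition of $\mathcal G$ are at most $\theta\sqrt{km}$.

If $r=kJ$, the number of nonzero entries of $A$ in a column is binomial with mean $km$. With probability tending to one, all these numbers are at most $km\log p$. By the row and column sum bound, a matrix that keeps at most one entry per slot then has norm at most $\theta k\sqrt{m\log p}$.

For fixed symmetric matrices $M_e$ and independent uniform signs, Tropp (2012, Theorem 4.1) gives
$$
P\Big(\Big\|\sum\pm M_e\Big\|_2\ge x\Big)\le2p\exp\Big\{-\frac{x^2}{2\|\sum M_e^2\|_2}\Big\}.
$$
Applied conditionally on the positions, this yields $\|A_0\|_2\le C\theta\sqrt{km}\log p$ with probability tending to one.

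Thus $\Pi(\mathcal G)\to1$ in both designs. In the adaptive design we may take $\varrho=p^{-c}$, since $k=p^{o(1)}$ when $r=kJ$. In the fixed design $A_0=0$, and we take $\varrho=\theta k\sqrt{\log p}\to0$.

In what follows, $\Lambda_\sigma,\Lambda'_\sigma,U_\sigma$ are the values at the survivor of $\sigma$. Let $\bar\Lambda_\sigma$ be the average of $\Lambda_{ij}$ over the eligible positions, and $\bar\Lambda'_\sigma$ the average of $\Lambda'_{ij}$ over the $J'$ available positions. Expectations are under $\mathbb P$. Steps 2 and 3 hold conditionally on each $(\xi,A)\in\mathcal G$, uniformly in the slot.

*Step 2: the selection weights.* We claim that
$$
-E\log\bar\Lambda_\sigma\le Cp^{-c},\qquad\mathbb P(\bar\Lambda_\sigma<1/2)\le Cp^{-c}.\tag{15}
$$
In the fixed design $\bar\Lambda_\sigma=1$, so consider the adaptive design.

Given $x_{li}$, the variables $\xi_ix_{lj}$ for eligible $j$ have mean $\theta x_{li}$ and covariance $I-\theta^2\mathbf 1\mathbf 1^T$. Put $\hat v=\sum u_l^2x_{li}^2$. Adding and subtracting a multiple of an independent standard normal variable $\zeta$, we can write
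$$
\log\Lambda_{ij}=\sqrt{\hat v}\,Z_j-\hat v/2+\Theta,\qquad\Theta=\theta\sqrt{\hat v}\,\zeta-\theta\sum_lu_l(x_{li}^2-1)+\frac{\hat v-v_1}2 .
$$
The $Z_j$ are independent standard normal variables, independent of $\hat v$.

We have $E\Theta=0$ and $E\Theta^2+\operatorname{Var}\hat v\le C\theta^2L\le p^{-c}$. By (6) and Chebyshev's inequality, $\hat v\le2(1-\delta/4)\log(m/3)$ except with probability $Cp^{-c}$. Lemma 9 now gives (15).

*Step 3: the survivor is hidden.* For an eligible position and $|t|\le1$,
$$
\log E[\Lambda_{ij}e^{tU_{ij}}]=tv_2+t^2v_2/2+O(\theta L).\tag{16}
$$
To see this, note that $\log\Lambda_{ij}+tU_{ij}$ is a constant plus a sum of independent Gaussian quadratic forms. The $l$th form has coefficients $O(u_l+w_l/f_l)=O(\theta)$. The sum has mean
$$
-v_1/2+t\theta\sum_l w_l/f_l^2
$$
and variance
$$
v_1-2t\sum_l u_lw_l/f_l^2+t^2v_2+O(\theta^2L).
$$
The higher cumulants contribute $O(\theta L)$. Since $\theta-u_l=w_l$, (16) follows.

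In the same way $\log Ee^{\pm U_{ij}}=O(L)$. So the maximum of $|U_{ij}|$ over the eligible positions has second moment $O(L^2)$.

Let $\varphi(u)=(u-v_2-\delta L/2)_+$. The selection rule gives
$$
E\varphi(U_\sigma)\le2\max_jE[\Lambda_{ij}\varphi(U_{ij})]+E\big[1(\bar\Lambda_\sigma<1/2)\max_j|U_{ij}|\big]\le Cp^{-c}.\tag{17}
$$
The first term is bounded by using $x_+\le e^{tx}/t$ and (16) with $t=\delta/4$. The second is bounded by (15) and the Cauchy–Schwarz inequality.

Write $\bar\Lambda'_\sigma=\Upsilon+\Lambda'_\sigma/J'$, where $\Upsilon$ comes from the $J-m$ positions with $A_{ij}=0$. Those columns of $y$ are independent of each other and of row $i$. Hence
$$
E\Upsilon\le e^{-v_2/2}\prod_l(1-w_l^2/f_l^2)^{-1/2}\le1+C\theta^2L .
$$
By (6), $\log J'-v_2/2\ge3\delta L/4$. Therefore $\Lambda'_\sigma/J'\le e^{-\delta L/4+\varphi(U_\sigma)}$, and
$$
E\log\bar\Lambda'_\sigma\le\log(E\Upsilon+e^{-\delta L/4})+E\varphi(U_\sigma)\le C\theta^2L+Cp^{-c}.\tag{18}
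$$

Given row $i$ of $y$, the $U_{ij}$ that appear in $\Upsilon$ are i.i.d. centered normal variables. Their variance is $v_2+O_P(\theta\sqrt L)=v_2+o_P(1)$. By Lemma 9, $\Upsilon\to1$ in probability. Since $\nu_\sigma(j_\sigma)\le\Lambda'_\sigma/(J'\Upsilon)$, (17) proves the last assertion of (i).

*Step 4: the divergences.* Let $Q_{A,S}$ be the conditional law of $(x,y)$ under $\mathbb Q$. Define
$$
\mathrm{Rem}_1=\log\frac{dQ_{A,S}}{dP_A}(x)-\sum_\sigma\log\Lambda_\sigma,\qquad
\mathrm{Rem}_2=\log\frac{dQ_{A,S}}{dP_{A_0}}(y)-\sum_\sigma\log\Lambda'_\sigma,
$$
where the densities are those of the indicated marginals. The definitions of the three laws give
$$
D(\mathbb P\|\mathbb Q)=-\log\Pi(\mathcal G)-\sum_\sigma E\log\bar\Lambda_\sigma-E\,\mathrm{Rem}_1,\tag{19}
$$
$$
D(\mathbb P\|\mathbb M)\le D(\mathbb P\|\mathbb Q)+\sum_\sigma E\log\bar\Lambda'_\sigma+E\,\mathrm{Rem}_2.\tag{20}
$$
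For (20), note that discarding $x$ does not increase $D(\mathbb P\|\mathbb Q)$, and that the last two terms equal $E\log(d\mathbb Q/d\mathbb M)$.

In the adaptive design, apply Lemma 10 conditionally on $(\xi,A,S)$, with $\|S\|_F^2=2rk$. The term $\mathrm{Rem}_1$ is the remainder for $\Sigma_l=I+A$ and $\alpha_l=u_l$.

For $\mathrm{Rem}_2$, take $z_l=y_l/\sqrt{f_l}$ and $\Sigma_l=I+A/f_l$. Subtract the expansion with $\alpha_l=\theta/f_l$ from the expansion with $\alpha_l=u_l/f_l$. The main terms leave, for each slot,
$$
U_\sigma-\sum_l\frac{\theta w_l}{f_l^2}+\sum_l\frac{\theta^2-u_l^2}{2f_l^2}=U_\sigma-\frac{v_2}2.
$$
So $\mathrm{Rem}_2$ is the difference of two remainders.

In each application, $\mu$ is the conditional law of the data under $\mathbb P$. The average of $D(\mu\|P)$ is then the mutual information between $S$ and the data given $(\xi,A)$. It is at most $rk\log m$, because $S$ takes at most $m^{rk}$ values given $(\xi,A)$. Hence
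$$
|E\,\mathrm{Rem}_1|+|E\,\mathrm{Rem}_2|\le C\varrho\,rkL\le Crkp^{-c}.
$$

In the fixed design, $\mathrm{Rem}_1=0$ and $A_0=0$. The spectrum of $S$ is symmetric about $0$, so
$$
E(\mathrm{Rem}_2\mid S)=-\frac12\sum_l\log\det(I+\theta S/f_l)-\frac{rkv_2}2\le C\theta^2L\operatorname{tr}S^4 .
$$
If $r=1$, then $\operatorname{tr}S^4=2k^2$. If $r=kJ$, then under $\Pi$ two distinct rows share a $\mathrm{Binomial}(k,1/J)$ number of columns. Since $k\le J$ and $\Pi(\mathcal G)\to1$, this gives $E\operatorname{tr}S^4\le Crk^2$. In both cases,
$$
E\,\mathrm{Rem}_2\le Crk^2\theta^2L=o(r).
$$
Substituting these bounds, together with (15) and (18), into (19) and (20) proves (i).

*Step 5: part (ii).* Here $J/k\asymp p/s^2\ge p^{1-1/\beta}$, $\theta\asymp\lambda$ and $v_2\sim(1-\delta)\log(p/s^2)$. Steps 1 and 4 for the fixed design remain valid, as do (16) and the bound on $E\Upsilon$. In place of (18), use (16) with $t=1$:
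$$
E\log\bar\Lambda'_\sigma\le E\bar\Lambda'_\sigma-1\le C\theta^2L+e^{v_2+o(L)}/J=o(1/k).
$$
Equations (19) and (20) now give (ii). ∎
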